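\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\trp}{\mathsf{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\thb}{{\overline{\theta}}}
\newcommand{\LSn}{\widehat{\theta}_n^{\mathrm{(LS)}}}
\newcommand{\asto}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\dto}{\stackrel{\mathrm{d}}{\longrightarrow}}

\begin{document}
\title{A short proof of the convergence of least squares estimators
in the adaptive Wynn algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Freise, Gaffke, and Schwabe \cite{FGS} proved that least squares estimators are
strongly consistent under the adaptive Wynn algorithm when the experimental region
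and the parameter space are compact and the model satisfies Pronzato's condition of
saturated identifiability. We give a short proof under the same assumptions.
It rests on one property of the algorithm: a continuous function whose mean square
tends to zero along a subsequence of the generated designs has at least $p$ zeros,
where $p$ is the order of the information matrices. The only probabilistic result
used is the strong law of large numbers for martingales. As a supplement, we obtain
short proofs of the asymptotic D-optimality of the designs and of the asymptotic
normality of the estimators.
\end{abstract}

\section{Introduction}

Wynn's algorithm \cite{Wynn} approaches a D-optimal design for a linear model by
repeatedly adding a point of largest prediction variance. In a nonlinear model this
variance depends on the unknown parameter, and inserting the current estimate gives
the adaptive Wynn algorithm. Pronzato \cite{Pronzato} studied least squares
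estimation under this scheme on a finite experimental region. Compact regions were
treated by Freise, Gaffke, and Schwabe, for generalized linear models in
\cite{FGS-GLM} and for models with saturated identifiability in \cite{FGS}.
Our purpose is a simpler proof of the main result of the latter paper, its
Theorem 3.1 on strong consistency.

The setting is that of \cite{FGS}. An observation at a point $x\in\cX$ has mean
$\mu(x,\theta)$ and information matrix $f_\theta(x)f_\theta^\trp(x)$, where
$\theta\in\Theta$ and $f_\theta(x)$ is a column vector in $\mathbb{R}^p$, $p\ge1$.
The following conditions are in force in the whole paper. They do not link
$f_\theta$ to $\mu$.
\begin{itemize}
\item[(B1)] $\cX$ is a compact metric space.
\item[(B2)] $\Theta$ is a compact metric space.
\item[(B3)] $\mu:\cX\times\Theta\to\mathbb{R}$ is continuous.
\item[(B4)] $f_\theta(x)$ is jointly continuous in $(x,\theta)$, and
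$\operatorname{span}f_\theta(\cX)=\mathbb{R}^p$ for every $\theta$.
\end{itemize}
For a design $\xi$, that is, a finitely supported probability measure on $\cX$, put
\[
M(\xi,\theta)=\int f_\theta f_\theta^\trp\dd\xi .
\]
We write $\xi_n=\frac1n\sum_{i=1}^n\delta_{x_i}$ for the empirical measure of the
first $n$ design points.

\medskip\noindent
\underline{Adaptive Wynn algorithm.}
\begin{itemize}
\item[(o)] {\em Initialization:} Observe responses $y_1,\ldots,y_{n_{\rm st}}$ at
points $x_1,\ldots,x_{n_{\rm st}}$ for which all the matrices
$M(\xi_{n_{\rm st}},\theta)$, $\theta\in\Theta$, are nonsingular.
\item[(i)] {\em Iteration:} For $n=n_{\rm st},n_{\rm st}+1,\ldots$ compute an estimate
$\theta_n=\widehat{\theta}_n(x_1,y_1,\ldots,x_n,y_n)\in\Theta$, and observe $y_{n+1}$
at a point $x_{n+1}$ which attains
\begin{equation}\label{eq:rule}
d_n:=\max_{x\in\cX}\ f_{\theta_n}^\trp(x)\,M^{-1}(\xi_n,\theta_n)\,f_{\theta_n}(x).
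\end{equation}
\end{itemize}
The inverse exists because $nM(\xi_n,\theta)$ is nondecreasing in $n$ in the Loewner
order. The estimators $\widehat{\theta}_n$ which steer the algorithm are arbitrary.
They need not coincide with the least squares estimators $\LSn$, by which we mean
any minimizers over $\Theta$ of
\[
S_n(\theta)=\sum_{i=1}^n\bigl(y_i-\mu(x_i,\theta)\bigr)^2 .
\]
The theorem of \cite{FGS} says that, with martingale difference errors, $\LSn$ is
strongly consistent under the following condition of saturated identifiability, due
to Pronzato \cite{Pronzato}.
\begin{itemize}
\item[(SI)] If $\mu(\cdot,\theta)$ and $\mu(\cdot,\theta')$ agree at $p$ distinct
points of $\cX$, then $\theta=\theta'$.
\end{itemize}

The proof in \cite{FGS} starts from the fact that a small set eventually has design
weight at most about $1/p$. This is derived from Lemmas 2.1--2.3 of \cite{FGS-GLM},
which involve a recursion for the weights, eigenvalue estimates, and inequalities for
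generalized inverses. Next, for every large $n$, an induction produces $p$ uniformly
separated sets with weights bounded away from zero. Integration against the $p$-fold
product of $\xi_n$ then separates the true mean from all distant alternatives
simultaneously, and a uniform strong law and a criterion of Wu \cite{Wu} finish the
proof. The case $p=1$ is handled separately.

We keep the weight bound and the uniform strong law, and prove both. There are two
simplifications. First, the weight bound is obtained by integrating the square of one
function which peaks at the new design point, and then looking at the last visit to
the small set. Second, we examine a single accumulation point of the estimators, as
in the classical argument of Jennrich \cite{Jennrich}. If it were not the true
parameter, the error in the mean response would have at most $p-1$ zeros, and the
designs would have to concentrate near them. But $p-1$ small balls cannot carry all
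the weight. So the separated sets, the product measures, the uniform version of (SI),
and the distinction of cases are not needed.

Section 2 contains the deterministic part of the argument, and Section 3 completes
it (Theorem \ref{th:cons}). The rest of Section 3 is a supplement on D-optimality and
asymptotic normality.

\section{Auxiliary results}

Let $C(\cX)$ be the space of continuous real functions on $\cX$ with the maximum norm
$\|\cdot\|_\infty$. By (B4), $\|a^\trp f_\theta\|_\infty$ is a positive continuous
function of $(a,\theta)$ on the compact set $\{\|a\|=1\}\times\Theta$. Hence there is
a $c>0$ with
\begin{equation}\label{eq:c}
\|a^\trp f_\theta\|_\infty\ge c\,\|a\|
\qquad\text{for all } a\in\mathbb{R}^p,\ \theta\in\Theta .
\end{equation}
By uniform continuity, fix $\rho>0$ so that, whenever $x$ and $z$ lie in a common
ball of radius $\rho$,
\begin{equation}\label{eq:rho}
\|f_\theta(x)-f_\theta(z)\|\le \frac{c}{4p}\qquad\text{for all }\theta\in\Theta .
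\end{equation}
In this section we consider one path of the algorithm, with an arbitrary sequence
$\theta_n\in\Theta$. The first lemma is our version of Lemma 2.2 of \cite{FGS}. The
vector $a$ in its proof also occurs in the proof of Lemma 2.2 of \cite{FGS-GLM}.

\begin{lemma}\label{lem:ball}
Every open ball $B\subseteq\cX$ of radius $\rho$ satisfies
\[
\Bigl(1-\frac1{2p}\Bigr)\limsup_{n\to\infty}\xi_n(B)
\ \le\ \limsup_{n\to\infty}\frac1{d_n}\ \le\ \frac1p .
\]
\end{lemma}

\begin{proof}
Let $k\ge n_{\rm st}$, $f=f_{\theta_k}$, and $M=M(\xi_k,\theta_k)$. The second
inequality holds because $d_k\ge\int f^\trp M^{-1}f\dd\xi_k=p$. For the first, put
$a=M^{-1}f(x_{k+1})/d_k$ and $g=a^\trp f$. Then
\[
g(x_{k+1})=1,\qquad \|g\|_\infty\le1,\qquad \int g^2\dd\xi_k=a^\trp Ma=\frac1{d_k},
\]
where the middle relation follows from (\ref{eq:rule}) and the Cauchy--Schwarz
inequality for the inner product given by $M^{-1}$. Thus $\|a\|\le1/c$ by
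(\ref{eq:c}). If $x_{k+1}\in B$, then (\ref{eq:rho}) gives $g\ge1-\frac1{4p}$ on $B$,
so $g^2\ge1-\frac1{2p}$ on $B$. Integrating, we find
\begin{equation}\label{eq:visit}
\Bigl(1-\frac1{2p}\Bigr)\,\xi_k(B)\le\frac1{d_k}\qquad\text{whenever }x_{k+1}\in B .
\end{equation}
If $B$ is visited only finitely often, then $\xi_n(B)\to0$. Otherwise let $k=k(n)$ be
the largest $k<n$ with $x_{k+1}\in B$. Then $k(n)\to\infty$ and
$\xi_n(B)=\frac kn\xi_k(B)+\frac1n\le\xi_k(B)+\frac1n$, so (\ref{eq:visit}) gives
the claim.
\end{proof}

\begin{lemma}\label{lem:zeros}
If $h\in C(\cX)$ and $\liminf_{n\to\infty}\int h^2\dd\xi_n=0$, then $h$ has at least
$p$ distinct zeros.
\end{lemma}

\begin{proof}
Suppose that $h$ has at most $p-1$ zeros, and let $U$ be the (possibly empty) union of
the open balls of radius $\rho$ around them. Lemma \ref{lem:ball} gives
$\limsup_n\xi_n(U)\le(p-1)/(p-\frac12)<1$. On the compact set $\cX\setminus U$ the
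function $h^2$ has a positive lower bound. Hence $\liminf_n\int h^2\dd\xi_n>0$,
a contradiction.
\end{proof}

\section{Convergence of least squares estimators}

From now on the design points and responses are random variables $X_i$ and $Y_i$, and
$\thb\in\Theta$ is the true parameter. We use the stochastic model of \cite{FGS},
which is of the type considered by Lai and Wei \cite{Lai-Wei}.
\begin{itemize}
\item[(A1)] For some filtration $(\cF_i)_{i\ge0}$, each $X_i$ is $\cF_{i-1}$-measurable
and each $Y_i$ is $\cF_i$-measurable.
\item[(A2)] The errors $e_i=Y_i-\mu(X_i,\thb)$ are square integrable, and almost surely
$\E(e_i\,|\,\cF_{i-1})=0$ for all $i$ and $V:=\sup_i\E(e_i^2\,|\,\cF_{i-1})<\infty$.
\end{itemize}
We need the strong law for martingales (Hall and Heyde \cite{Hall-Heyde},
Theorem 2.18): if $u_i$ are square integrable martingale differences with
$\sum_i i^{-2}\E(u_i^2\,|\,\cF_{i-1})<\infty$ a.s., then
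$\frac1n\sum_{i=1}^nu_i\asto0$.

\begin{theorem}[\cite{FGS}, Theorem 3.1]\label{th:cons}
Let (B1)--(B4), (A1), (A2), and (SI) hold. Then $\LSn\asto\thb$, whichever estimators
$\widehat{\theta}_n$ steer the algorithm.
\end{theorem}

\begin{proof}
\underline{Step 1.} For $h\in C(\cX)$ put $L_n(h)=\frac1n\sum_{i=1}^ne_ih(X_i)$. We
first prove the familiar uniform law (cf.\ Lemma 3.1 of \cite{FGS-GLM})
\begin{equation}\label{eq:ulln}
\sup_{h\in H}|L_n(h)|\asto0\qquad\text{for each compact set } H\subseteq C(\cX).
\end{equation}
The strong law for $u_i=e_ih(X_i)$ shows that, almost surely, $L_n(h)\to0$ for all $h$
in a fixed countable dense subset of $H$. The strong law for
$u_i=|e_i|-\E(|e_i|\mid\cF_{i-1})$ shows that
$\limsup_n\frac1n\sum_{i=1}^n|e_i|\le\sqrt V$ a.s., so the $L_n$ almost surely have
a common Lipschitz constant. For such functions, convergence on a dense subset of a
compact set is uniform on that set. This proves (\ref{eq:ulln}).

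\smallskip\noindent
\underline{Step 2.} Put $h_\theta=\mu(\cdot,\theta)-\mu(\cdot,\thb)$. By (B1)--(B3)
the map $\theta\mapsto h_\theta\in C(\cX)$ is continuous and its image $H$ is compact.
Fix a path on which the convergence (\ref{eq:ulln}) holds for this $H$, and write
$\tau_n=\LSn$. Expanding the squares in $S_n(\tau_n)\le S_n(\thb)$ gives
\[
\int h_{\tau_n}^2\dd\xi_n\ \le\ 2L_n(h_{\tau_n})\ \longrightarrow\ 0 .
\]
Let $\tau$ be an accumulation point of $(\tau_n)$. Along a subsequence
$h_{\tau_n}^2\to h_\tau^2$ uniformly, so that $\liminf_n\int h_\tau^2\dd\xi_n=0$.
By Lemma \ref{lem:zeros} the function $h_\tau$ has $p$ distinct zeros, and (SI) yields
$\tau=\thb$. Since $\Theta$ is compact, $\tau_n\to\thb$.
\end{proof}

The proof of the main result is complete. We add that Lemma \ref{lem:ball} also gives
a quick route to asymptotic D-optimality, which \cite{FGS} quotes from
\cite{FGS-GLM}. The matrices $M(\xi,\thb)$, with $\xi$ ranging over all designs, form
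the convex hull of a compact set, hence a compact convex set. By strict concavity,
$\log\det$ has a unique maximizer $M_*$ on it, the locally D-optimal information
matrix at $\thb$. Step 1 below takes the place of the induction over subspaces in
Theorem 2.6 of \cite{FGS-GLM}. Step 2 is a form of the determinant recursion of Wynn
\cite{Wynn}, which is also used in \cite{FGS-GLM}.

\begin{lemma}\label{lem:dopt}
On every path with $\theta_n\to\thb$ one has $M(\xi_n,\tau_n)\to M_*$ for all sequences
$\tau_n\to\thb$ in $\Theta$.
\end{lemma}

\begin{proof}
Write $f=f_\thb$, $M_n=M(\xi_n,\thb)$, and $\Delta_n=\log\det(M_n^{-1}M_*)\ge0$.
By uniform continuity $M(\xi_n,\tau_n)-M_n\to0$ whenever $\tau_n\to\thb$. By compactness
and the uniqueness of $M_*$, it is therefore enough to show $\Delta_n\to0$.

\smallskip\noindent
\underline{Step 1.} Finitely many balls of radius $\rho$ cover $\cX$, and their weights
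cannot all tend to zero. So by Lemma \ref{lem:ball}, $d_n$ is bounded along a
subsequence. By (\ref{eq:c}) and the Cauchy--Schwarz inequality,
\[
c^2\|a\|^2\le\|a^\trp f_{\theta_n}\|_\infty^2\le d_n\,a^\trp M(\xi_n,\theta_n)\,a
\qquad\text{for all }a\in\mathbb{R}^p .
\]
Hence $\limsup_n\det M_n>0$, and the set $N=\{n:\Delta_n\le K\}$ is infinite for some
$K>0$.

\smallskip\noindent
\underline{Step 2.} Let $n\to\infty$ within $N$. Then $M_n$ stays in a compact set of
positive definite matrices, so the function maximized in (\ref{eq:rule}) differs from
$f^\trp M_n^{-1}f$ by $o(1)$, uniformly on $\cX$. Thus
$t_n=f^\trp(x_{n+1})M_n^{-1}f(x_{n+1})$ is bounded and
\[
t_n+o(1)=\max_{x\in\cX}f^\trp(x)M_n^{-1}f(x)\ge\operatorname{tr}(M_n^{-1}M_*)
\ge p+\Delta_n ,
\]
where we applied $\lambda\ge1+\log\lambda$ to the eigenvalues of $M_n^{-1}M_*$.
The determinant formula for a rank one update now gives, for $n\in N$,
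\[
\Delta_{n+1}=\Delta_n+p\log\Bigl(1+\frac1n\Bigr)-\log\Bigl(1+\frac{t_n}n\Bigr)
\le\Bigl(1-\frac1n\Bigr)\Delta_n+\frac{\varepsilon_n}n,
\qquad 0\le\varepsilon_n\to0 .
\]
Once $\varepsilon_n\le K$, this shows that $n\in N$ implies $n+1\in N$. So $N$ contains
all $n$ from some $m$ on. Multiplying by $n$ and summing, we get
$n\Delta_{n+1}\le(m-1)\Delta_m+\sum_{k=m}^n\varepsilon_k=o(n)$.
\end{proof}

Asymptotic normality now follows by the usual Taylor expansion, under three more
conditions. Derivatives are taken with respect to $\theta$.
\begin{itemize}
\item[(B5)] $\Theta$ is a subset of Euclidean space $\mathbb{R}^p$. On
$\cX\times\operatorname{int}(\Theta)$ the gradient $\nabla\mu(x,\theta)$ equals
$f_\theta(x)$, and the Hessian $\nabla^2\mu(x,\theta)$ exists and is jointly continuous.
\item[(L)] For every $\varepsilon>0$, \
$\frac1n\sum_{i=1}^n
\E\bigl(e_i^2\mathbf{1}\{|e_i|>\varepsilon\sqrt n\}\,\big|\,\cF_{i-1}\bigr)\asto0$.
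\item[(AH)] $\E(e_n^2\,|\,\cF_{n-1})\asto\sigma^2$, where $\sigma>0$ is nonrandom.
\end{itemize}

\noindent
{\bf Remark.} The wording of (B5) in the preprint \cite{FGS} asks for continuity of the
Hessian in $\theta$ only. Joint continuity is used in the proof given there, and the
same authors state it explicitly in condition (b5) of \cite{FGS-p}, which we follow.

\begin{theorem}[cf.\ \cite{FGS}, Theorem 3.2]\label{th:norm}
In addition to the assumptions of Theorem \ref{th:cons}, let (B5), (L), and (AH) hold,
let $\thb\in\operatorname{int}(\Theta)$, and suppose $\widehat{\theta}_n\asto\thb$. Then
\begin{align*}
\sqrt n\,\bigl(\LSn-\thb\bigr)&\dto\mathrm{N}\bigl(0,\sigma^2M_*^{-1}\bigr),\\
\sqrt n\,\sigma^{-1}M^{1/2}\bigl(\xi_n,\LSn\bigr)\bigl(\LSn-\thb\bigr)
&\dto\mathrm{N}(0,I_p).
\end{align*}
\end{theorem}

\begin{proof}
Let $\Theta_0\subseteq\operatorname{int}(\Theta)$ be a closed ball around $\thb$. For
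$\theta\in\Theta_0$, with $L_n$ acting entrywise,
\[
\frac1{2n}\nabla^2S_n(\theta)
=M(\xi_n,\theta)+\int h_\theta\,\nabla^2\mu(\cdot,\theta)\dd\xi_n
-L_n\bigl(\nabla^2\mu(\cdot,\theta)\bigr).
\]
The entries of $\nabla^2\mu(\cdot,\theta)$, $\theta\in\Theta_0$, form a compact subset
of $C(\cX)$, and $\|h_\theta\|_\infty\to0$ as $\theta\to\thb$. So by (\ref{eq:ulln}) and
Lemma \ref{lem:dopt}, almost surely the displayed matrix tends to $M_*$ along every
sequence of parameter points converging to $\thb$. Let $A_n$ be its average over the
segment from $\thb$ to $\LSn$ if $\LSn\in\Theta_0$, and $A_n=M_*$ otherwise.
By Theorem \ref{th:cons}, almost surely $A_n\to M_*$ and $\nabla S_n(\LSn)=0$ for all
large $n$. For large $n$ we thus have
\[
A_n\sqrt n\,\bigl(\LSn-\thb\bigr)=-\frac{\nabla S_n(\thb)}{2\sqrt n}
=\frac1{\sqrt n}\sum_{i=1}^ne_if_\thb(X_i)=:Z_n .
\]
By Corollary 3.1 of \cite{Hall-Heyde}, square integrable martingale differences $u_i$
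satisfy $n^{-1/2}\sum_{i=1}^nu_i\dto\mathrm{N}(0,s^2)$ if (L) holds with $u_i$ in
place of $e_i$ and $\frac1n\sum_{i=1}^n\E(u_i^2\,|\,\cF_{i-1})\asto s^2$ for a constant
$s^2$. Take $u_i=e_i\,v^\trp f_\thb(X_i)$ with $v\in\mathbb{R}^p$. Since $f_\thb$ is
bounded, (L) carries over to the $u_i$, while (AH) and Lemma \ref{lem:dopt} give
\[
\frac1n\sum_{i=1}^n\E(u_i^2\,|\,\cF_{i-1})
=\sigma^2v^\trp M(\xi_n,\thb)\,v+o(1)\asto\sigma^2v^\trp M_*v .
\]
Hence $Z_n\dto\mathrm{N}(0,\sigma^2M_*)$ by the Cram\'er--Wold theorem. Both assertions
follow from Slutsky's lemma, because $A_n$ and $M(\xi_n,\LSn)$ tend to $M_*$ almost
surely.
\end{proof}

\end{document}
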